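# The Redundancy of Slepian-Wolf Coding When the Dispersion Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies variable-rate Slepian-Wolf coding of finite memoryless sources whose dispersion is zero. The redundancy then depends on how the *tiles* of the source fit together, where the tile of a letter is the set of side information letters that can accompany it. Suppose that some tile cannot be completed to a tiling of the alphabet, even with real coefficients. We determine the least expected length within $O(1)$ for error probabilities $n^{-A}\le\epsilon\le1/2$, with $A$ fixed. For indecomposable sources, it exceeds the length needed with side information at both ends by $(1-\epsilon)\ln\max\{n,1/\epsilon\}+O(1)$. The leading term of this excess remains valid for all subexponentially small $\epsilon$. If instead the source is a mixture of tilings, the excess is at most $\frac12\ln n+O(1)$, even at zero error. These two cases cover several natural families, though not all sources. For general zero-dispersion sources, we characterize when the excess has order $\ln(1/\epsilon)$ throughout $e^{-n}\le\epsilon\le1/n$. Fixed-rate codes are also treated when their dispersion vanishes.

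## I. Introduction

We consider lossless compression with side information at the decoder. An encoder sees $n$ letters $X^n$ of a finite memoryless source and sends one word of a prefix code. The decoder also sees a correlated sequence $Y^n$, and must recover $X^n$ with error probability at most $\epsilon$. Let $L_n(\epsilon)$ be the least expected codeword length in nats. By the theorem of Slepian and Wolf [1], the limiting rate is $H=H(X|Y)$. The *redundancy* is $L_n(\epsilon)/n-H$.

He et al. [2] showed that, for suitably vanishing $\epsilon$, the redundancy is asymptotic to a constant multiple of $\sigma_D\sqrt{\ln(1/\epsilon)/n}$, where $\sigma_D^2$ is the variable-rate dispersion. Xu [3] revisited this result by jar decoding and displayed the next terms. One of them, of order $\ln(1/\epsilon)/n$, pays for collisions in random binning, and its coefficient is left unspecified. The hypotheses of [3] force $\sigma_D>0$, so this term is never the main one there. When $\sigma_D=0$, it can become the main one. Is it then necessary, and with what coefficient?

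The answer is not determined by the law of the information density. Let $X$ be uniform on $\mathbb Z_8$ and let $Y=X+Z$, with $Z$ independent and uniform on a set $K$. For $n^{-A}\le\epsilon\le1/n$, our results give

$$
L_n(\epsilon)=\begin{cases}n\ln4+O(1),&K=\{0,1,2,3\},\\ n\ln4+\ln(1/\epsilon)+O(1),&K=\{0,1,2,4\}.\end{cases}
$$

The two sources have identical information densities. What separates them is that translates of the first set tile $\mathbb Z_8$, while translates of the second do not.

In general, let $H_n(\epsilon)$ be the explicit quantity in (2) below. Up to a constant, it is the least expected length when the encoder also knows $Y^n$. For sources with $\sigma_D=0$ and $H>0$, we prove the following.

1. Call the source *blocked* if some tile cannot be completed to a tiling, even with real coefficients. Then, for fixed $A$ and uniformly for $n^{-A}\le\epsilon\le1/2$,
$$
L_n(\epsilon)=H_n(\epsilon)+(1-\epsilon)\Big[\ln\max\{n,1/\epsilon\}+\frac\gamma2\ln n\Big]+O(1).
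$$
Here $\gamma\in\{0,1\}$ is explicit, and it is zero for indecomposable sources. For smaller but subexponential $\epsilon$, the remainder is $o(\ln(1/\epsilon))$.
2. Call the source *tileable* if it is a mixture of tilings. Then $L_n(\epsilon)\le H_n(\epsilon)+\frac{1-\epsilon}2\ln n+O(1)$ for $0\le\epsilon\le1/2$.
3. For every such source, $L_n(\epsilon)-nH$ has order $\ln(1/\epsilon)$ throughout $e^{-n}\le\epsilon\le1/n$ if and only if the zero-error rate exceeds $H$.

Some sources are neither blocked nor tileable. For them we prove item 3 and the upper bound in item 1, but we do not determine the coefficient. We also do not determine the coefficient of $\ln n$ for general tileable sources.

Chen et al. [4, Proposition 3] identified $\sigma_D=0$ as the case in which the sphere packing bound gives no information below the mutual information. The one-shot bounds of Kuzuoka and Watanabe [5] depend only on laws of the information density, so they cannot separate the two sources above. Vanishing varentropies for fixed-rate codes are discussed in [6, Appendix G]. Closest to our converse are two works on channel coding. Dalai and Polyanskiy [7] bound the reliability function of typewriter channels by combining Lovász's construction [9] with linear programming. Such exponent bounds leave an uncertainty of $o(n)$ in the logarithm of the code size. Li [8] finds a backoff of $\ln(1/\epsilon)+O(1)$ for one continuous-time zero-dispersion channel.

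Our main tool, Lemma 1, is an orthogonality relation for the faces of a packing. At zero error it is an instance of Lovász's method. The new point is that it can be checked on low-dimensional slices, so it survives decoding errors with only a small loss.

Section II sets up the notation and the two classes of sources. Section III gives the codes, and Section IV proves the converses.

## II. Preliminary

### A. Notation

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and both marginals have full support. We write $\mu$ for $P_Y$ and for its powers, and put $\mu_*=\min_y\mu(y)$. Inner products $\langle\cdot,\cdot\rangle$ and norms are those of $L^2(\mu)$. Bold letters denote sequences, and $\mathbf x_S$ is the restriction of $\mathbf x$ to the coordinates in $S$. Positive constants $c,C$ depend only on $P_{XY}$ and may change from line to line.

A code consists of an encoder $f_n$ from $\mathcal X^n$ to a binary prefix set and a decoder $g_n$ with output $\hat X^n=g_n(f_n(X^n),Y^n)$. The length $\ell(\mathbf x)$ is $\ln 2$ times the number of bits in $f_n(\mathbf x)$. For fixed-rate codes, $M_n(\epsilon)$ is the least number of codewords that allows error probability at most $\epsilon$. The variable-rate and fixed-rate dispersions are

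$$
\sigma_D^2=E\big[\operatorname{Var}(\ln p(X|Y)\mid X)\big],\qquad \sigma_H^2=\operatorname{Var}(\ln p(X|Y)).
$$

We use one consequence of the Berry-Esseen theorem. A sum of $n$ i.i.d. bounded nonconstant variables lies in any given interval of length 2 with probability $O(n^{-1/2})$.

### B. Sources With Zero Dispersion

**From now on, $\sigma_D=0$ and $H=H(X|Y)>0$.**

The *tile* of $x$ is $N(x)=\{y:P_{XY}(x,y)>0\}$, and $1_x$ is its indicator. The condition $\sigma_D=0$ says that $p(x|y)$ takes a single value $a(x)$ on $N(x)$. Thus

$$
P_{XY}(x,y)=a(x)\mu(y)1_x(y),\qquad \sum_xa(x)1_x=1. \tag{1}
$$

Statisticians call this structure coarsening at random [10]. The *box* of $\mathbf x$ is $N(\mathbf x)=\prod_iN(x_i)$. Put $\imath(\mathbf x)=-\sum_i\ln a(x_i)$. Then $0\le\imath\le Cn$, and $\imath(X^n)$ has mean $nH$ and variance $n\sigma_H^2$.

Define

$$
H_n(\epsilon)=\min\big\{E[(1-\psi(X^n))\imath(X^n)]:\ 0\le\psi\le1,\ E\psi(X^n)\le\epsilon\big\}. \tag{2}
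$$

The minimum removes the largest values of $\imath$. Hence, if $\Pr\{\imath>\tau\}\le\epsilon\le\Pr\{\imath\ge\tau\}$ and $\tau\ge0$, then

$$
H_n(\epsilon)=E\min\{\imath,\tau\}-\epsilon\tau. \tag{3}
$$

Also $H_n(0)=nH$, and $H_n$ is nonincreasing and $Cn$-Lipschitz in $\epsilon$. By [5, Corollary 1], the least expected length with side information at both ends is within a constant of $H_n(\epsilon)$. In particular, $L_n(\epsilon)\ge H_n(\epsilon)-C$.

Let $\gamma=1$ if $a(X)$ is a nonconstant function of $Y$, and $\gamma=0$ otherwise. If the source is indecomposable, meaning that its bipartite support graph is connected, then $\gamma=0$. Finally, put

$$
\lambda=\max\{n,1/\epsilon\},\qquad \Lambda=\ln\lambda+\frac\gamma2\ln n.
$$

### C. Tileable and Blocked Sources

A *tiling* is a set $\Pi\subseteq\mathcal X$ whose tiles partition $\mathcal Y$. The source is **tileable** if there is a random tiling with $\Pr\{x\in\Pi\}=a(x)$ for all $x$.

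A *completion* of a letter $x_0$ is a real function $v$ on $\mathcal X$ such that $\sum_xv(x)1_x=1$, and $v(x)=0$ for each $x\ne x_0$ whose tile meets $N(x_0)$. Necessarily $v(x_0)=1$. This is a signed version of the weak tilings of Lev and Matolcsi [11]. The source is **blocked** if some letter has no completion.

Being blocked depends only on the support of $P_{XY}$, and it is decided by solving linear systems. A tiling gives a completion of each of its letters, so no source is both tileable and blocked.

**Proposition 1:**

(a) If the rows of $P_{Y|X}$ are linearly independent, the source is blocked.

(b) If every two tiles meet and $I(X;Y)>0$, the source is blocked.

(c) Suppose that each $y$ lies in at most two tiles. The source is tileable if the intersection graph of the tiles is bipartite, and blocked otherwise.

(d) Let $q=p^s$ be a prime power, $X$ uniform on $\mathbb Z_q$, and $Y=X+Z$ with $Z$ independent and uniform on $K$. The source is tileable if translates of $K$ tile $\mathbb Z_q$, and blocked otherwise.

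*Proof:* (a) The only solution of $\sum_xv(x)1_x=1$ is $v=a$. Since $H>0$, some letter has $a(x)<1$, and this letter has no completion.

(b) Some tile is not all of $\mathcal Y$, and its letter has no completion.

(c) Every solution of $\sum_xv(x)1_x=1$ has $v(x)+v(x')=1$ on each edge of the graph. An odd cycle forces $v=1/2$ on its letters, which therefore have no completion.

If the graph is bipartite, then $a$ takes values $t$ and $1-t$, with $0<t<1$, on the two sides of each nontrivial component. By (1), each side partitions the union of the tiles of that component. Choose one of the two sides, with these probabilities, in each such component, and add all isolated letters. This is the required random tiling.

(d) A uniformly shifted tiling contains each letter with probability $1/|K|=a(x)$. For the other direction, we use the cyclotomic description familiar from [12]. Suppose that $0$ has a completion $v$. Then $v*1_K=1$, $v(0)=1$, and $v=0$ on $(K-K)\setminus\{0\}$.

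Call a level $j\in\{1,\dots,s\}$ *balanced* for a set if, inside each residue class modulo $p^{j-1}$, the $p$ classes modulo $p^j$ contain equally many of its elements. The minimal polynomial of a primitive $p^j$-th root of unity is $\sum_{i<p}z^{ip^{j-1}}$. So the Fourier transform of a set vanishes at a character of order $p^j$ exactly when level $j$ is balanced.

Let $I$ be the set of balanced levels of $K$. Descend through the classes modulo $p,p^2,\dots,p^s$. At a level in $I$, keep all subclasses of each kept class. At any other level, keep one subclass that meets $K$. This produces a set $T\subseteq K$ of size $p^{|I|}$ for which every level in $I$ is balanced.

At each nontrivial character, either $\hat v=0$ or $\hat1_K=0$, and in the latter case $\hat1_T=0$. Hence $v*1_T$ is the constant $|T|/|K|$. At a point of $T$, its value is $v(0)=1$. Therefore $T=K$.

Nonzero differences in $T$ have $p$-adic valuation $j-1$ with $j\in I$. Nonzero differences in $T'=\{\sum_{j\notin I}c_jp^{j-1}:0\le c_j<p\}$ have valuation $j-1$ with $j\notin I$. Since $|T||T'|=q$, the translates $t'+K$ with $t'\in T'$ tile $\mathbb Z_q$. ∎

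Blocked sources need not have $\sigma_H=0$. An example has tiles $\{1,4\},\{2,4\},\{3,4\}$ of weight $a=1/3$ and the tile $\{1,2,3\}$ of weight $2/3$.

For a source in neither class, take $\mathcal Y=\{1,2,3\}$. Give each pair weight $t$ and each singleton weight $1-2t$, where $1/3<t<1/2$. Every tile belongs to a tiling, but no tiling contains two pairs.

## III. Achievability

### A. Variable Rate

**Theorem 1:** For all $n$ and $0<\epsilon\le1/2$,

$$
L_n(\epsilon)\le H_n(\epsilon)+(1-\epsilon)\Lambda+C.
$$

*Proof:* We combine random binning and jar decoding [3], [13] with the device of giving up on the most expensive sequences [14].

Let $\chi=1$ if $\sigma_H>0$, and $\chi=0$ otherwise. Then $\chi-\gamma=1$ when $a(X)$ is not a function of $Y$, and $\chi=\gamma$ in all other cases. Put $l(\mathbf x)=\lfloor\imath(\mathbf x)\rfloor$. Let $\tilde X^n$ be a conditionally independent copy of $X^n$ given $Y^n$. If $\chi-\gamma=1$, then $\imath(X^n)-\imath(\tilde X^n)$ is a sum of i.i.d. nonconstant terms. So in every case there is a constant $C_0\ge1$ with

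$$
\Pr\{l(X^n)=l(\tilde X^n)\}\le\omega:=C_0\,n^{-(\chi-\gamma)/2}. \tag{4}
$$

The encoder works as follows.

*Step 1:* List the sequences by decreasing $\imath$. Let $\mathcal E$ be the longest initial segment with probability $\epsilon'\le\epsilon-1/(2\lambda)$. Send one bit to say whether $\mathbf x\in\mathcal E$. If so, stop.

*Step 2:* If $\chi=1$, send $l=l(\mathbf x)$. To do so, divide $l-\lfloor nH\rfloor$ by $\lceil\sqrt n\rceil$. Send the remainder with a fixed length, and the signed quotient in unary. If $\chi=0$, then $l$ is already known. This step costs at most

$$
\frac\chi2\ln n+C\Big(1+\frac{|\imath(\mathbf x)-nH|}{\sqrt n}\Big),
$$

and the second term has bounded expectation.

*Step 3:* Sequences with $l(\mathbf x)=l$ are assigned independently and uniformly to $M_l=\lceil2\lambda\omega e^{l+1}\rceil$ bins. Send the bin index. Since $\lambda\omega\ge1$, this costs at most $\imath(\mathbf x)+\ln(\lambda\omega)+C$.

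The decoder outputs any member of the bin that lies in the jar

$$
J_l(\mathbf y)=\{\mathbf x:\mathbf y\in N(\mathbf x),\ l(\mathbf x)=l\}.
$$

*Analysis of error probability:* The source sequence always lies in its jar. By (1),

$$
|J_l(\mathbf y)|\le e^{l+1}\Pr\{l(X^n)=l\mid Y^n=\mathbf y\}.
$$

The union bound and (4) show that the collision probability, averaged over bin assignments, is at most $1/(2\lambda)$. Some assignment therefore has total error probability at most $\epsilon$.

*Analysis of length:* Adding the three steps gives

$$
E\ell\le H_n(\epsilon')+(1-\epsilon')\Lambda+C.
$$

Moreover,

$$
\epsilon-\epsilon'\le\min\big\{\epsilon,\ 1/(2\lambda)+(\max_xP_X(x))^n\big\}\le C/\lambda.
$$

Since $n+\Lambda\le C\lambda$, replacing $\epsilon'$ by $\epsilon$ changes the bound by at most a constant. ∎

**Theorem 2:** If the source is tileable, then for all $n$ and $0\le\epsilon\le1/2$,

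$$
L_n(\epsilon)\le H_n(\epsilon)+\frac{1-\epsilon}2\ln n+C.
$$

If also $\sigma_H=0$, the logarithmic term can be omitted.

*Proof:* We use rejection sampling, as in [15]. Draw independent copies $\Pi_{ji}$ of the random tiling, and let $\mathbf\Pi_j=\Pi_{j1}\times\dots\times\Pi_{jn}$. The boxes of $\mathbf\Pi_j$ partition $\mathcal Y^n$. The first index $J(\mathbf x)$ with $\mathbf x\in\mathbf\Pi_j$ is geometric with mean $e^{\imath(\mathbf x)}$.

Perform Step 1 with the threshold $\epsilon$ in place of $\epsilon-1/(2\lambda)$, and then perform Step 2. Next, divide $J(\mathbf x)$ by $\lceil e^{l+1}\rceil$. Send the remainder with a fixed length and the quotient in unary. Averaged over the tilings, this costs at most $\imath(\mathbf x)+C$.

The decoder outputs the unique word of $\mathbf\Pi_J$ whose box contains $\mathbf y$. It never errs outside $\mathcal E$. Fix tilings for which the expected length is at most its average. Since $\epsilon-\epsilon'$ is now exponentially small, both claims follow. ∎

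### B. Fixed Rate

**Theorem 3:** Assume $\sigma_H=0$ and $0<\epsilon\le1/2$. Then

$$
\ln M_n(\epsilon)\le nH+\ln(1/\epsilon)+\ln2.
$$

If the source is also tileable, then $\ln M_n(\epsilon)\le nH+\ln(1+\ln(1/\epsilon))$.

*Proof:* Each $\mathbf y$ lies in exactly $e^{nH}$ boxes, so $\lceil e^{nH}/\epsilon\rceil$ random bins suffice. In the tileable case, use the first $M=\lceil e^{nH}\ln(1/\epsilon)\rceil$ product tilings of Theorem 2. A sequence belongs to none of them with probability $(1-e^{-nH})^M\le\epsilon$. ∎

## IV. Converse

For a blocked source, fix a letter $x_0$ with no completion and put $p_0=P_X(x_0)/2$. Let $\mathcal T$ be the set of sequences in which $x_0$ occurs at least $p_0n$ times. By Hoeffding's inequality, $\Pr\{X^n\notin\mathcal T\}\le e^{-cn}$.

The next lemma says that a bin whose boxes have total measure $\alpha$ suffers collisions of measure about $\alpha^2$, as a random bin does, unless $\alpha$ is very small.

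**Lemma 1:** Let the source be blocked. Let $\mathcal C\subseteq\mathcal T$ be a set on which the values of $\imath$ lie in an interval of length one. Given disjoint sets $D_{\mathbf x}\subseteq\mathcal Y^n$ for $\mathbf x\in\mathcal C$, put

$$
\alpha=\sum_{\mathbf x\in\mathcal C}\mu(N(\mathbf x)\cap D_{\mathbf x}),\qquad
\beta=\sum_{\mathbf x\in\mathcal C}\mu(N(\mathbf x)\setminus D_{\mathbf x}).
$$

Then, for every integer $1\le k\le p_0n/2$,

$$
\alpha^2\le C^kn^{-\gamma/2}\left(\beta+\alpha\Big/\binom nk\right). \tag{5}
$$

*Proof:* *Step 1: A test function.* The constant function $1$ is not in the span of $1_{x_0}$ and the indicators of the tiles disjoint from $N(x_0)$. So there is $m:\mathcal Y\to\mathbb R$ with

$$
\langle m,1\rangle=1,\qquad \langle m,1_x\rangle=0\ \text{ if }x=x_0\text{ or }N(x)\cap N(x_0)=\emptyset. \tag{6}
$$

If $\gamma=1$, write $a(X)=\bar a(Y)$ and set $m$ to zero outside $\mathcal Y_0=\{y:\bar a(y)=a(x_0)\}$. Each tile lies inside or outside $\mathcal Y_0$, so the orthogonality relations are preserved. The mean is preserved too, because by (1) the indicator of $\mathcal Y\setminus\mathcal Y_0$ is a linear combination of indicators of tiles disjoint from $N(x_0)$. Put $B=\max|m|$.

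For a set $S$ of $k$ coordinates, let $\mathcal C_S$ consist of the words of $\mathcal C$ that equal $x_0$ throughout $S$. Define

$$
u_S(\mathbf y)=1\{\mathbf y_{S^c}\in N(\mathbf x_{S^c})\text{ for some }\mathbf x\in\mathcal C_S\},\qquad
h_S(\mathbf y)=u_S(\mathbf y)\prod_{i\in S}m(y_i).
$$

Let $h$ be the average of $h_S$ over all $\binom nk$ sets $S$.

*Step 2: The mean and the diagonal terms.* The function $u_S$ does not depend on $\mathbf y_S$, and it equals one on each box of $\mathcal C_S$. Hence

$$
\langle h_S,1\rangle=\langle u_S,1\rangle\ge\sum_{\mathbf x\in\mathcal C_S}\mu(N(\mathbf x)\cap D_{\mathbf x}).
$$

Each word of $\mathcal C$ belongs to $\mathcal C_S$ for at least a fraction $(p_0/2)^k$ of the sets $S$. Thus

$$
\langle h,1\rangle\ge(p_0/2)^k\alpha. \tag{7}
$$

The union bound gives $\langle u_S,1\rangle\le\mu_*^{-k}(\alpha+\beta)$, and so

$$
\|h_S\|^2\le B^{2k}\mu_*^{-k}(\alpha+\beta). \tag{8}
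$$

*Step 3: The off-diagonal terms.* Let $S\ne T$ be sets of $k$ coordinates and put $U=S\cup T$. For $\mathbf z\in\mathcal Y^{U^c}$, let $\mathcal C(\mathbf z)$ consist of the words of $\mathcal C$ with $\mathbf z\in N(\mathbf x_{U^c})$. Call $\mathbf z$ *clean* if distinct words of $\mathcal C(\mathbf z)$ have disjoint sets $N(\mathbf x_U)$.

If $\mathbf z$ is not clean, some extension of $\mathbf z$ lies in two boxes. It therefore lies in $\bigcup_{\mathbf x}(N(\mathbf x)\setminus D_{\mathbf x})$, a set of measure at most $\beta$. So the points $\mathbf z$ that are not clean have measure at most $\mu_*^{-2k}\beta$.

Now fix a clean $\mathbf z$. Two words of $\mathcal C_S\cap\mathcal C(\mathbf z)$ agree on $S$, so they have disjoint tiles at some coordinate of $T\setminus S$. On the slice $\mathbf y_{U^c}=\mathbf z$, we therefore have

$$
h_S=\sum_{\mathbf x\in\mathcal C_S\cap\mathcal C(\mathbf z)}\ \prod_{i\in S}m(y_i)\prod_{i\in T\setminus S}1_{x_i}(y_i),
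$$

and likewise for $h_T$. The integral of $h_Sh_T$ over this slice is the sum, over $\mathbf x\in\mathcal C_S\cap\mathcal C(\mathbf z)$ and $\mathbf x'\in\mathcal C_T\cap\mathcal C(\mathbf z)$, of

$$
\|m\|^{2|S\cap T|}\prod_{i\in S\setminus T}\langle m,1_{x'_i}\rangle\prod_{i\in T\setminus S}\langle m,1_{x_i}\rangle .
$$

Every such term vanishes, for the following reasons.

- If $\mathbf x=\mathbf x'$, then $x'_i=x_0$ on the nonempty set $S\setminus T$, and (6) applies.
- If $\mathbf x\ne\mathbf x'$, their tiles are disjoint at some $i\in U$. This $i$ is not in $S\cap T$, where both letters equal $x_0$. If $i\in S\setminus T$, then $x_i=x_0$, so $\langle m,1_{x'_i}\rangle=0$ by (6). The case $i\in T\setminus S$ is symmetric.

Only the slices that are not clean contribute, and $|h_Sh_T|\le B^{2k}$. Consequently,

$$
|\langle h_S,h_T\rangle|\le B^{2k}\mu_*^{-2k}\beta. \tag{9}
$$

*Step 4: Conclusion.* If $\gamma=1$ and $h(\mathbf y)\ne0$, then $-\sum_i\ln\bar a(y_i)=\imath(\mathbf x)$ for some $\mathbf x\in\mathcal C$. This confines a sum of i.i.d. nonconstant terms to an interval of length one. So, for either value of $\gamma$, the support of $h$ has measure at most $Cn^{-\gamma/2}$. By the Cauchy-Schwarz inequality,

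$$
\langle h,1\rangle^2\le Cn^{-\gamma/2}\|h\|^2.
$$

Substituting (7), (8) and (9) proves (5). ∎

We will apply the lemma with

$$
\rho=\frac{\ln\lambda}{\ln(n/\ln\lambda)},\qquad k=\lceil\rho\rceil. \tag{10}
$$

Suppose that $n$ is large and $\epsilon\ge e^{-cn}$, where $c\le\min\{e^{-2},p_0/2\}$. Then $1\le\rho\le\frac12\ln\lambda$, so $k\le2\rho\le\ln\lambda\le p_0n/2$. Moreover,

$$
\binom nk\ge\Big(\frac n{\ln\lambda}\Big)^k\ge\lambda. \tag{11}
$$

### A. Variable Rate

**Theorem 4:** If the source is blocked, then for all large $n$ and $e^{-cn}\le\epsilon\le1/2$,

$$
L_n(\epsilon)\ge H_n(\epsilon)+(1-\epsilon)\Lambda-C\rho.
$$

*Proof:* Take a code with error probability at most $\epsilon$, and let $\epsilon_{\mathbf x}=\Pr\{\hat X^n\ne\mathbf x\mid X^n=\mathbf x\}$. Choose $\tau$ as in (3). Chebyshev's inequality gives $\tau\ge nH/2$ for large $n$. We charge the price

$$
\nu=\tau+\Lambda+1/\epsilon\ge c\lambda
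$$

for each error, and define the deficit

$$
d(\mathbf x)=\big[\min\{\imath(\mathbf x),\tau\}+\Lambda-\ell(\mathbf x)-\nu\epsilon_{\mathbf x}\big]^+.
$$

Taking expectations and using (3) gives

$$
E\ell\ge H_n(\epsilon)+(1-\epsilon)\Lambda-1-Ed(X^n). \tag{12}
$$

It remains to show that $Ed(X^n)\le Ck$. Since $d\le Cn$, the sequences outside $\mathcal T$ contribute at most a constant.

The sequences of $\mathcal T$ with positive deficit are partitioned by the sets

$$
\mathcal A_s=\{\mathbf x\in\mathcal T:\ d(\mathbf x)>0,\ s\le\imath(\mathbf x)+\Lambda-\ell(\mathbf x)<s+1\},\qquad s=0,1,\dots
$$

On $\mathcal A_s$, we have $d+\nu\epsilon_{\mathbf x}\le s+1$ and $d\le\nu(1-\epsilon_{\mathbf x})$. Hence

$$
\epsilon_{\mathbf x}\le\frac{s+1}\nu,\qquad
d\le(1-\epsilon_{\mathbf x})(d+\nu\epsilon_{\mathbf x})\le(s+1)(1-\epsilon_{\mathbf x}). \tag{13}
$$

With $q_s=\Pr\{X^n\in\mathcal A_s,\ \hat X^n=X^n\}$, it follows that

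$$
Ed(X^n)\le C+\sum_{s\ge0}(s+1)q_s. \tag{14}
$$

Fix $s$. For a codeword $b$ of length $\ell_b$, put

$$
\mathcal C_b=\mathcal A_s\cap f_n^{-1}(b),\qquad \theta_b=e^{\Lambda-s-\ell_b}.
$$

Every $\mathbf x\in\mathcal C_b$ satisfies $\theta_b/e<e^{-\imath(\mathbf x)}\le\theta_b$. So Lemma 1 applies to $\mathcal C_b$ with $D_{\mathbf x}=\{\mathbf y:g_n(b,\mathbf y)=\mathbf x\}$. Call the resulting quantities $\alpha_b$ and $\beta_b$. By (1), (13) and Kraft's inequality,

$$
q_s\le\sum_b\theta_b\alpha_b\le e,\qquad
\sum_b\theta_b\beta_b\le\frac{e(s+1)}\nu,\qquad
\sum_b\theta_b\le e^{\Lambda-s}.
$$

The Cauchy-Schwarz inequality, (5) and (11) now give

$$
q_s^2\le\Big(\sum_b\theta_b\Big)\Big(\sum_b\theta_b\alpha_b^2\Big)
\le e^{\Lambda-s}C^kn^{-\gamma/2}\Big(\frac{s+1}\nu+\frac1\lambda\Big).
$$

Since $e^\Lambda n^{-\gamma/2}=\lambda$ and $\nu\ge c\lambda$, there is a constant $C_1>1$ such that

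$$
q_s^2\le C_1^k(s+1)e^{-s}.
$$

Put $s_0=\lceil2k\ln C_1\rceil$. As $\sum_sq_s\le1$, the terms of (14) with $s\le s_0$ add up to at most $s_0+1$. The remaining terms add up to at most $C\sum_{s>s_0}C_1^{k/2}e^{-s/4}\le C$. Thus $Ed(X^n)\le Ck$, and (12) completes the proof. ∎

**Corollary 1:** Let the source be blocked.

(a) For each fixed $A$, uniformly for $n^{-A}\le\epsilon\le1/2$,
$$
L_n(\epsilon)=H_n(\epsilon)+(1-\epsilon)\Lambda+O(1).
$$

(b) If $\epsilon_n\le1/n$ and $\ln(1/\epsilon_n)=o(n)$, then
$$
L_n(\epsilon_n)=nH+(1+o(1))\Big[\ln\frac1{\epsilon_n}+\frac\gamma2\ln n\Big].
$$

(c) For fixed $0<\epsilon\le1/2$, with $Q$ the standard Gaussian tail function,
$$
L_n(\epsilon)=(1-\epsilon)nH-\sigma_H\sqrt{\frac n{2\pi}}\,e^{-Q^{-1}(\epsilon)^2/2}+(1-\epsilon)\Big(1+\frac\gamma2\Big)\ln n+O(1).
$$

*Proof:* Combine Theorems 1 and 4. In (a), $\rho$ is bounded. In (b), $\rho=o(\ln\lambda)$ and $H_n(\epsilon_n)=nH+O(1)$. For (c), the first two terms equal $H_n(\epsilon)+O(1)$ by [16, Lemma 7], which follows [14]. ∎

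We now drop the assumption that the source is blocked. Let $\bar H=\lim_nL_n(0)/n\ge H$ be the zero-error rate. The limit exists by subadditivity.

We use one known fact [17], [18]. The zero-error rate of a source is at most $I(\Gamma;X)$ for every random set $\Gamma$ that contains $X$ and whose letters have pairwise disjoint tiles.

**Theorem 5:** If $\bar H>H$, then for all large $n$ and $e^{-n}\le\epsilon\le1/n$,

$$
c\ln(1/\epsilon)\le L_n(\epsilon)-nH\le C\ln(1/\epsilon).
$$

If $\bar H=H$, there is a sequence $\epsilon_n\le1/n$ with $\ln(1/\epsilon_n)=o(n)$ for which $L_n(\epsilon_n)-nH=o(\ln(1/\epsilon_n))$.

*Proof:* The upper bound follows from Theorem 1. Take a code with error probability at most $\epsilon\le1/n$, and put $F=f_n(X^n)$. By Fano's inequality,

$$
E\ell\ge H(F)=I(F;Y^n)+nH-H(X^n|F,Y^n)\ge nH+I(F;Y^n)-C. \tag{15}
$$

Suppose that $\bar H>H$, which implies $\mu_*<1$. Let

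$$
j=\min\Big\{n,\Big\lfloor\frac{\ln(1/\epsilon)}{2\ln(1/\mu_*)}\Big\rfloor\Big\},\qquad W=(F,Y_{j+1}^n).
$$

The source is memoryless, so $W-X^j-Y^j$ is a Markov chain and

$$
I(F;Y^n)\ge I(W;Y^j)\ge I(W;X^j)-jH. \tag{16}
$$

The decoder yields an estimate of $X^j$ from $(W,Y^j)$. Let $\Gamma_w$ be the set of words of $\mathcal X^j$ that are recovered correctly at every point of their boxes when $W=w$. These boxes are pairwise disjoint. Each point of a box has conditional probability at least $\mu_*^j$, so

$$
\Pr\{X^j\notin\Gamma_W\}\le\epsilon\mu_*^{-j}\le\sqrt\epsilon.
$$

Put $\Gamma=\Gamma_W$ if $X^j\in\Gamma_W$, and $\Gamma=\{X^j\}$ otherwise. Then $H(\Gamma|W)\le\ln2+\sqrt\epsilon\,j\ln|\mathcal X|\le C$. The quoted fact, applied to the source $(X^j,Y^j)$, gives

$$
j\bar H\le I(\Gamma;X^j)\le I(W;X^j)+C.
$$

Together with (15) and (16), this gives $E\ell\ge nH+j(\bar H-H)-C$. Since $j\ge c\ln(1/\epsilon)$, the first claim follows.

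If $\bar H=H$, then $r_n=L_n(0)-nH+1$ satisfies $1\le r_n=o(n)$. Take $\epsilon_n=e^{-\sqrt{nr_n}}$. By (15), $-C\le L_n(\epsilon_n)-nH\le r_n$, and $r_n=o(\sqrt{nr_n})$. ∎

### B. Fixed Rate

**Theorem 6:** Assume that $\sigma_H=0$ and the source is blocked. Then, for all large $n$ and $e^{-cn}\le\epsilon\le1/2$,

$$
\ln M_n(\epsilon)\ge nH+\ln(1/\epsilon)-C\rho.
$$

In particular, for fixed $A$ and uniformly for $n^{-A}\le\epsilon\le1/2$,

$$
\ln M_n(\epsilon)=nH+\ln(1/\epsilon)+O(1).
$$

*Proof:* Here $\gamma=0$, and $e^{-\imath(\mathbf x)}$ equals $\theta=e^{-nH}$ for every $\mathbf x$. Take a code with $M$ bins and error probability at most $\epsilon$. Apply Lemma 1 to the intersection of each bin $b$ with $\mathcal T$, with $k$ as in (10). For large $n$,

$$
\frac14\le\theta\sum_b\alpha_b\le1,\qquad \theta\sum_b\beta_b\le\epsilon.
$$

The Cauchy-Schwarz inequality, (5) and (11) give

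$$
\frac1{16}\le M\theta\sum_b\theta\alpha_b^2\le M\theta\,C^k\Big(\epsilon+\frac1\lambda\Big)\le2M\theta\,C^k\epsilon.
$$

Taking logarithms proves the lower bound. The last statement follows from Theorem 3, since $\rho$ is bounded in that range. ∎
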